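# On the Optimal Benefits of Overparameterization for Weight-Normalized Tensor Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extra parameters can ease optimization, but it is less clear whether, and by how much, they reduce the data that gradient training needs. We study this question for recovering a low-rank tensor of order $k$ and side $m$ from Gaussian measurements. For every tree tensor network, including Tucker and tensor-train models, we prove that a weight-normalized gradient method converges linearly from a random start once its batch size passes an explicit threshold determined by the widths. For bounded rank and condition number, a suitable network with about $p$ parameters needs $\tilde O(m^k/p)$ samples, for every $m\le p\le m^{\lfloor k/2\rfloor}$. Conversely, every optimizer on every differentiable model with $p$ parameters needs $\tilde\Omega(m^k/p)$ per-sample gradients. Overparameterization therefore gives a polynomial gain, and weight normalization attains the largest gain possible in this range.

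## 1 Introduction

Modern models usually have many more parameters than the signal they fit, and they are trained with some form of normalization. Much of the theory explains why the extra parameters do no harm. A stronger claim is that they let gradient training succeed with less data. Proving it takes both an upper bound for a large model and a lower bound for small ones.

Wei et al. (2026a) put this claim forward for weight normalization (WN), which splits parameters into directions and magnitudes (Salimans & Kingma, 2016). They fit an $m\times m$ matrix of rank $r_A$ with $r>r_A$ orthonormal directions, and prove linear convergence from a random start. Their sample bound, of order $\kappa^4m^7r^9r_A^2/(r-r_A)^{12}$, decreases with $r$. However, it never falls below $m^4$, while the matrix has $m^2$ entries, so it does not separate wide models from narrow ones. They name tensor problems as a next step.

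For tensors of order $k\ge3$, such a separation has room to exist. A tensor of bounded rank has $O(m)$ degrees of freedom, but the best known efficient estimators need about $m^{k/2}$ samples. Online gradient descent on an exactly parameterized rank-one model needs about $m^{k-1}$. We determine how overparameterization moves gradient training between these two scales. Our contributions are the following.

❖ **Global convergence on every tree network.** Randomly initialized WN recovers any tensor whose ranks are a constant factor below the widths, at a linear rate independent of the condition number (Theorem 3.2). It uses no spectral initialization and no stepsize tuning. To our knowledge, this is the first such guarantee for sensing general Tucker or tensor-train targets.

❖ **The optimal tradeoff between parameters and samples.** With $\tilde O(p)$ parameters, WN needs $\tilde O(m^k/p)$ samples for every $m\le p\le m^{\lfloor k/2\rfloor}$ (Theorem 3.4). Up to logarithms, no model and no optimizer can use fewer per-sample gradients (Theorem 3.3). This lower bound rests on no hardness conjecture.

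❖ **A sharp threshold for each architecture.** A recursion with one scalar per directed edge gives the critical batch size up to a constant, whenever that size exceeds a constant multiple of the parameter count (Theorem 4.1). For Tucker models, width has no effect up to $m^{1/(k-1)}$ and a polynomial effect beyond it.

**Table 1:** Comparison for fixed order, rank and condition number, omitting logarithms. LB denotes a lower bound on per-sample gradient evaluations.

| Method | Target | Initialization | Parameters | Samples |
|---|---|---|---|---|
| Tong et al. (2022); Luo & Zhang (2024) | Tucker | Spectral | Forms an $m^k$ tensor to start | $m^{k/2}$ |
| Online SGD (Ben Arous et al., 2021) | Symmetric tensor PCA | Random | $m$ | $m^{k-1}$ |
| Any gradient method (LB, **Theorem 3.3**) | Rank one | Any | $p$ | $m^k/p$ |
| WN, Tucker (**Proposition 4.2**) | Tucker | Random | $r^k+mr$ | $\min\{m^{k-1},m^{k-1/2}r^{-(k-1)/2}\}+r^k$ |
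| WN, chain (**Theorem 3.4**) | Tensor train | Random | $m\le p\le m^{\lfloor k/2\rfloor}$ | $m^k/p$ |

### 1.1 Related work

**Overparameterized matrix sensing.** Excess rank can make gradient descent sublinear (Xiong et al., 2024). Separating directions from magnitudes restores a linear rate (Wei et al., 2026a;b). Our parameterization extends theirs from a matrix to a tree of tensors.

**Tensor estimation.** Guarantees for general low-rank tensor sensing typically refine a spectral estimate (Tong et al., 2022; Luo & Zhang, 2024). Luo and Zhang also give low-degree evidence that efficient methods need $m^{k/2}$ samples. For even order, unfolding into a square matrix reaches this scale (Mu et al., 2014; Richard & Montanari, 2014). That is the endpoint of our tradeoff.

The closest work concerns asymmetric tensor PCA. Dudeja & Hsu (2024) prove that the product of samples, passes and memory must be roughly $m^k$ or more, and conclude that overparameterization is necessary. Ding et al. (2026) show that mild overparameterization helps in that model. Our upper bound covers a continuum of model sizes, general rank and exact recovery. Our lower bound restricts the gradient dimension and allows unlimited memory. Its proof follows the change-of-measure approach to adaptive sensing of Arias-Castro et al. (2013).

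**Alternating schemes.** Sweeping through a network while keeping all but one core orthonormal is the basis of DMRG and alternating least squares (White, 1992; Holtz et al., 2012). Rohwedder & Uschmajew (2013) prove local convergence of the latter. We replace each local solve by one gradient step. We analyze that step as a noisy power iteration, as in Hardt & Price (2014), and use fresh batches in the first steps, as Chandrasekher et al. (2024) do for rank-one matrices.

**Notational conventions.** Calligraphic letters denote tensors, which we identify with vectors. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral norms, $\sigma_i$ for the $i$-th largest singular value, and $\mathsf{St}(d,r)$ for the $d\times r$ matrices with orthonormal columns. Inequalities between vectors hold entrywise. The constants $c,C>0$ may change between lines and depend only on the number of nodes in the network. A tilde hides logarithmic factors.

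## 2 Problem formulation

The goal is to recover a nonzero tensor $\mathcal A$ with $N$ entries from labels $y_i=\langle\mathcal M_i,\mathcal A\rangle$, $i\le n$. The features $\mathcal M_i$ have independent $\mathcal N(0,1)$ entries. Our main case is $\mathcal A\in(\mathbb R^m)^{\otimes k}$, where $N=m^k$.

**Tree networks.** Fix a tree with $K\ge2$ nodes and distribute the modes of $\mathcal A$ among them. Let $m_v$ be the product of the dimensions assigned to node $v$, with $m_v=1$ if there are none. Each edge has a width $r_e$, and $r_0=\min_e r_e$. Node $v$ holds a core with
$$p_v=m_v\prod_{e\ni v}r_e$$
entries. The model is the contraction of the cores along the edges, and it has $p=\sum_vp_v$ parameters. A single edge gives a matrix factorization, a star gives a Tucker model, and a chain gives a tensor train.

From now on edges are directed. For $e=(v,w)$, write $\bar e=(w,v)$ and $d_e=p_v/r_e$, so that the core at $v$ unfolds into a $d_e\times r_e$ matrix. We assume $r_e\le d_e$, since a larger width adds no expressive power.

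Let $\mathbf A_e$ be the unfolding of $\mathcal A$ whose rows are indexed by the modes on the tail side of $e$. Let $\sigma_{\min}$ be the smallest nonzero singular value among these matrices, and set
$$r_A=\max_e\operatorname{rank}(\mathbf A_e),\qquad \kappa=\|\mathcal A\|_F/\sigma_{\min}.$$

**Applying WN to a tree network.** Choose a node $v$ as the *center*, and let $\mathsf{In}(v)$ be the set of all $K-1$ edges of the tree oriented toward it. The center holds an unconstrained *magnitude* $\boldsymbol\Theta\in\mathbb R^{p_v}$. Every other node is the tail of one edge $e\in\mathsf{In}(v)$ and holds a *direction* $\mathbf X_e\in\mathsf{St}(d_e,r_e)$.

Say that $f$ *feeds* $e$ if $f$ enters the tail $u$ of $e$ and $f\ne\bar e$. Define, starting from the leaves,
$$\mathbf B_e=\mathbf I_{m_u}\otimes\bigotimes_{f\text{ feeds }e}\mathbf F_f,\qquad \mathbf F_e=\mathbf B_e\mathbf X_e,\qquad \mathbf J=\mathbf I_{m_v}\otimes\bigotimes_{f\text{ enters }v}\mathbf F_f. \tag{1}$$
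All these matrices have orthonormal columns. The model is $\hat{\mathcal A}=\mathbf J\boldsymbol\Theta$, and its loss on a batch of $b$ samples is
$$\ell=\frac1{2b}\sum_{i=1}^b\big(\langle\mathcal M_i,\mathbf J\boldsymbol\Theta\rangle-y_i\big)^2. \tag{2}$$

### 2.1 Solving WN via normalized gradient sweeps

Let $e=(v,w)$ leave the center, and let $\boldsymbol\Theta_e$ be the $d_e\times r_e$ unfolding of the magnitude. The unfolding of the model along $e$ is $\mathbf B_e\boldsymbol\Theta_e\mathbf X_{\bar e}^\top\mathbf B_{\bar e}^\top$. Take a polar decomposition $\boldsymbol\Theta_e=\mathbf X_e\mathbf S$. The same tensor is then represented with center $w$ and magnitude $\mathbf X_{\bar e}\mathbf S$.

The algorithm alternates this normalization with a gradient step. The center repeats a fixed depth-first tour, which crosses every directed edge once. One tour is called a *sweep* and has $L=2(K-1)$ steps.

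> **Algorithm 1: Normalized gradient sweeps**
>
> **Input:** batch size $b$ and an integer $t_1$. Start at any node, with $\boldsymbol\Theta=\mathbf 0$ and independent uniformly random directions.
>
> **For** $t=0,1,\dots$:
> 1. If $t\le t_1$, draw $b$ new samples. Otherwise keep the previous batch.
> 2. Set $\boldsymbol\Theta\leftarrow\boldsymbol\Theta-\nabla_{\boldsymbol\Theta}\ell$.
> 3. For the next edge $e=(v,w)$ of the tour, compute a polar decomposition $\boldsymbol\Theta_e=\mathbf X_e\mathbf S$.
> 4. Move the center to $w$, with magnitude $\mathbf X_{\bar e}\mathbf S$.

We write $\hat{\mathcal A}_t$ for the model before step $t$. The algorithm uses $n=(t_1+1)b$ samples in total.

When $\mathbf S$ is invertible, a gradient step on the magnitude $\mathbf X\mathbf S$ produces $(\mathbf X-\nabla_{\mathbf X}\ell\,\mathbf S^{-2})\mathbf S$. The method is thus a relative of the preconditioned variant that Wei et al. (2026a) test numerically. It has unit stepsize, no damping and no tangent projection.

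## 3 On the benefits of overparameterization

The architecture enters our bounds through $p$ and one other number. Let $\mathbf x$ have one nonnegative coordinate per directed edge. The coordinate $x_e$ will stand for the fraction of the incoming signal energy that $\mathbf X_e$ retains. For $\lambda\ge0$ and $e=(v,w)$, put
$$g_v(\mathbf x)=\prod_{f\in\mathsf{In}(v)}x_f,\qquad \Psi_\lambda(\mathbf x)_e=\min\Big\{1,\ \frac{\max\{r_e,\ \lambda g_v(\mathbf x)\}}{d_e}\Big\}. \tag{3}$$

**Definition 3.1 (Alignment threshold).** The threshold $\lambda_\star$ is the supremum of all $\lambda\ge0$ for which $\Psi_\lambda$ has a fixed point other than the all-ones vector $\mathbf 1$. It is zero if there is no such $\lambda$.

### 3.1 Main results

**Theorem 3.2.** *Consider any tree network with $r_0\ge16r_A$. Run Algorithm 1 with*
$$b\ge C(\kappa^2\lambda_\star+p),\qquad t_1\ge C\log(N\kappa).$$
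*There is a time $t_0=O(\log N)$ such that the following hold with probability at least $1-Ct_1e^{-cr_0}$.*

*i) Search phase. For $t\le t_0$, we have $\|\hat{\mathcal A}_t-\mathcal A\|_F\le2\|\mathcal A\|_F$.*

*ii) Linear phase. For all $t\ge t_0$,*
$$\|\hat{\mathcal A}_t-\mathcal A\|_F\le2^{-\lfloor(t-t_0)/L\rfloor}\,\|\mathcal A\|_F .$$

Exact recovery therefore takes $O((\kappa^2\lambda_\star+p)\log(N\kappa))$ samples. Only an upper bound on the rank is needed.

To judge this bound, we compare it with all gradient methods. A *gradient method with $p$ parameters and $Q$ evaluations* is a randomized procedure with $Q\ge1$ rounds. In each round it chooses, based on all it has seen, a sample index $i$, a differentiable model $\Phi:\mathbb R^p\to\mathbb R^N$ and a point $\theta$. It receives $y_i$, the prediction $\langle\mathcal M_i,\Phi(\theta)\rangle$, and the gradient of that prediction in $\theta$. At the end it outputs any tensor $\hat{\mathcal A}$.

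Memory and computation are unrestricted, and samples may be reused. The class includes SGD, Adam, full-batch gradient descent and Algorithm 1. It excludes reading the features directly, as a standard spectral initialization does.

**Theorem 3.3.** *Let $\mathcal A=\mathbf u_1\otimes\cdots\otimes\mathbf u_k$, with independent uniformly random unit vectors $\mathbf u_j\in\mathbb R^m$, $m\ge2$. There is an absolute constant $c>0$ such that every gradient method with*
$$Q\,p\le c\,N/\log N$$
*has $\|\hat{\mathcal A}-\mathcal A\|_F^2\ge0.99$ with probability at least $0.9$.*

WN attains this bound. Recall that the tensor-train rank of $\mathcal A$ is the largest rank among the unfoldings that split modes $1,\dots,j$ from modes $j+1,\dots,k$. It is bounded whenever the CP rank or the Tucker rank is bounded.

**Theorem 3.4.** *Let $k\ge2$, let $16r_A\le r_0\le m$, and let $m\le P\le m^{\lfloor k/2\rfloor}$. There is a chain network with at most $k$ nodes and minimum width $r_0$ such that*
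$$p\le2k\,r_0^2P,\qquad \lambda_\star\le m^k/P .$$
*On this network, the conclusion of Theorem 3.2 holds for every $\mathcal A$ of tensor-train rank at most $r_A$ with*
$$n=O\Big((\kappa^2+r_0^2)\,\frac{m^k}{P}\,\log(m\kappa)\Big).$$

**Parameters and samples trade one for one.** Take $r_A$ and $\kappa$ bounded and $r_0\asymp\log m$. Algorithm 1 then reaches any inverse-polynomial accuracy with $\tilde O(P)$ parameters and $\tilde O(m^k/P)$ evaluations. The hard instance in Theorem 3.3 has $r_A=\kappa=1$. Hence the best achievable tradeoff is
$$Q\cdot p=\tilde\Theta(m^k)\qquad\text{for } m\lesssim p\lesssim m^{\lfloor k/2\rfloor}.$$
For methods that make polylogarithmically many passes over the data, the same law holds with $n$ in place of $Q$.

**Overparameterization is necessary.** An exactly parameterized model of bounded rank has $p=O(m)$. It needs $\tilde\Omega(m^{k-1})$ evaluations, whichever optimizer trains it. For $k=4$, by contrast, an ordinary tensor train with widths $(r,r_0,r)$ needs only $\tilde O(m^3/r)$. This falls from $m^3$ to $m^2$ as $r$ grows to $m$. Section 4 gives a polynomial separation for $k=3$ as well.

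### 3.2 A sketch of the proof

Normalization makes $\mathbf J$ an isometry. A unit gradient step therefore replaces the magnitude by $\mathbf J^\top\mathcal A$ plus nearly Gaussian noise, regardless of its previous value. The signal $\mathbf J^\top\mathcal A$ has passed through every direction in $\mathsf{In}(v)$, so it keeps a fraction $g_v(\mathbf x)$ of the energy. In units of the noise variance, this is $\lambda g_v(\mathbf x)$ with $\lambda\asymp b/\kappa^2$.

The new direction spans the columns of this noisy $d_e\times r_e$ matrix. Noise alone gives it an overlap of order $r_e/d_e$ with the signal, so the search cannot collapse. The signal raises the overlap to order $\lambda g_v/d_e$, up to a maximum of one. These are the terms of (3).

Each step loses a constant factor, but the losses do not accumulate. The identity
$$\Psi_\lambda(\theta\mathbf x)=\Psi_{\theta^{K-1}\lambda}(\mathbf x) \tag{4}$$
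absorbs them into a single rescaling of $\lambda$. Once every overlap is a constant, the noise is proportional to the current error and each sweep halves that error.

## 4 A closer look at the search phase

The recursion also describes failure. Below the threshold, the directions stay trapped for a time exponential in the minimum width.

**Theorem 4.1.** *Let $r_A=1$, $\|\mathcal A\|_F=1$ and $r_0\ge16$. Suppose that $\lambda_\star\ge Cp$ and $r_0\le b\le c\lambda_\star$. For any $t_1\ge1$, with probability at least $1-Ct_1e^{-cr_0}$,*
$$\|\hat{\mathcal A}_t-\mathcal A\|_F^2\ge\max\{1/2,\ 1-Cp/\lambda_\star\}\qquad\text{for all }t\le t_1 .$$

With Theorem 3.2, this shows that the critical batch size of Algorithm 1 is $\Theta(\lambda_\star)$ in this regime. The threshold is easy to evaluate for standard models.

**Proposition 4.2.**

*i) Matrices. For an $m\times m$ factorization of width $r<m$, we have $\lambda_\star=m$.*

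*ii) Tucker models. For order $k\ge3$ and all widths equal to $r$, with $2\le r<m$,*
$$\lambda_\star=\max\Big\{r^{k-1},\ \min\big\{m^{k-1},\ m^{k-1/2}\,r^{-(k-1)/2}\big\}\Big\}.$$

*iii) Odd order. Let $k=2a+1\ge3$. Consider the chain whose three nodes carry $a$, $a$ and $1$ modes, with widths $r_0$ and $r$ in that order, where $r_0\le r\le m$. Then $p\le3m^ar_0r$ and $\lambda_\star\le\max\{m^{a+1}/\sqrt r,\ m^ar\}$.*

Part i) says that width does not lower the threshold for matrices. Part ii) says that it does for tensors, once the core has more fibers than the side length, that is, once $r^{k-1}>m$. Balancing $\lambda_\star$ against the core size $r^k$ gives $\tilde O(m^{k(2k-1)/(3k-1)})$ samples for bounded $\kappa$. For $k=3$ this is $m^{15/8}$, against $m^2$ for every exactly parameterized method with few passes.

Unequal widths do better. Taking $r\asymp m^{2/3}$ in part iii) gives $\tilde O(m^{k/2+1/6})$ samples, which is $m^{5/3}$ for $k=3$.

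## 5 Conclusion

WN recovers low-rank tensors from a random start on every tree network, and a scalar recursion determines the batch size it needs. With suitable widths it attains the optimal tradeoff between parameters and gradient evaluations up to $p=m^{\lfloor k/2\rfloor}$. For even order, this range ends at the conjectured computational limit $m^{k/2}$.

Several questions remain open. For odd order and $p$ polynomially larger than $m^{(k-1)/2}$, our upper bound does not match Theorem 3.3. In particular, for $k=3$ we prove a separation but not an optimal tradeoff. We use fresh batches for logarithmically many steps, and we do not know whether the factor $\kappa^2$ is needed. Finally, Theorem 3.3 counts evaluations, so it does not rule out a small model that uses few samples and polynomially many passes.

## A Proof strategies and supporting lemmas

### A.1 Proof strategies

Write $\mathcal E_t=\mathcal A-\hat{\mathcal A}_t$. If $\mathcal E_t=0$, all later gradients vanish, so we may assume $\mathcal E_t\neq0$. Since $\mathbf J^\top\mathbf J=\mathbf I$, the gradient step at time $t$ produces
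$$\boldsymbol\Theta^+=\mathbf J^\top\mathcal A+\boldsymbol\Xi_t,\qquad \boldsymbol\Xi_t=\mathbf J^\top\Big(\frac1b\sum_i\langle\mathcal M_i,\mathcal E_t\rangle\mathcal M_i-\mathcal E_t\Big). \tag{5}$$
Normalization does not change the model, so
$$\|\mathcal E_{t+1}\|_F^2=\|(\mathbf I-\mathbf J\mathbf J^\top)\mathcal A\|_F^2+\|\boldsymbol\Xi_t\|_F^2. \tag{6}$$

Let $\mathbf A_e=\mathbf U_e\boldsymbol\Sigma_e\mathbf U_{\bar e}^\top$ be a compact SVD, with rank $s_e$. If $e$ leaves the center, the unfolding of $\mathbf J^\top\mathcal A$ along $e$ is
$$\mathbf H=(\mathbf B_e^\top\mathbf U_e)\,\boldsymbol\Sigma_e\,(\mathbf F_{\bar e}^\top\mathbf U_{\bar e})^\top. \tag{7}$$

Define the *overlap* of a direction by
$$x_e=\min\big\{\|\mathbf X_e^\top\mathbf a\|^2:\ \mathbf a\in\operatorname{range}(\mathbf B_e^\top\mathbf U_e),\ \|\mathbf a\|=1\big\}.$$
On the events used below, all overlaps are positive and this range has dimension $s_e$.

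While $\mathbf X_e$ is in use, the center stays on the head side of $e$. Hence $\mathbf B_e$, $\mathbf F_e$ and $x_e$ keep the values they had when $\mathbf X_e$ was created. The search phase compares these overlaps with the iterates of $\Psi_\lambda$. The linear phase is a deterministic contraction argument.

### A.2 Supporting lemmas

The first two lemmas describe one step.

**Lemma A.1.** *Let $t\le t_1$ and $b\ge r_0$. Conditionally on the past, $\boldsymbol\Xi_t=\sigma(\mathbf Z+\boldsymbol\Delta)$, where $\mathbf Z$ is standard Gaussian and independent of the scalar $\sigma$. With probability at least $1-Ce^{-cr_0}$,*
$$\frac12\le\frac{\sigma\sqrt b}{\|\mathcal E_t\|_F}\le\frac32,\qquad \|\boldsymbol\Delta\|_F\le\frac{\sqrt{r_0}}8,\qquad \|\boldsymbol\Xi_t\|_F\le4\sqrt{p/b}\,\|\mathcal E_t\|_F .$$

**Lemma A.2.** *Let $16s\le r\le d$. Fix $\mathbf Q\in\mathsf{St}(d,s)$ and $\mathbf G\in\mathbb R^{d\times r}$ with $\operatorname{range}(\mathbf G)\subseteq\operatorname{range}(\mathbf Q)$. Let $\mathbf Z\in\mathbb R^{d\times r}$ be standard Gaussian, and put*
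$$\psi=\min\{1,\ \max\{r,\sigma_s^2(\mathbf G)\}/d\}.$$
*With probability at least $1-Ce^{-cr}$, the following hold for every $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le\sqrt r/8$ and every $\mathbf X\in\mathsf{St}(d,r)$ whose range contains that of $\mathbf G+\mathbf Z+\boldsymbol\Delta$.*

*(a) $\sigma_s^2(\mathbf X^\top\mathbf Q)\ge c_1\psi$, where $c_1=1/1025$.*

*(b) If $s=1$, then $\|\mathbf X^\top\mathbf Q\|^2\le C_1\psi$, where $C_1=256$.*

Overlaps multiply along the tree.

**Lemma A.3.** *If $e$ leaves the center $v$, then*
$$\sigma_{s_e}^2(\mathbf H)\ge\sigma_{\min}^2\,g_v(\mathbf x),\qquad \sigma_{s_e}^2(\mathbf F_{\bar e}^\top\mathbf U_{\bar e})\ge g_v(\mathbf x).$$
*If $r_A=1$, then $\|\mathbf J^\top\mathcal A\|_F^2=g_v(\mathbf x)\|\mathcal A\|_F^2$.*

The next lemma collects the properties of the recursion. Let $d_{\max}=\max_ed_e$.

**Lemma A.4.** *(a) If $\Psi_\lambda(\mathbf z)\le\mathbf z\le\mathbf 1$ and $\mathbf z\ne\mathbf 1$, then $\lambda\le\lambda_\star$.*

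*(b) Let $\lambda>2\lambda_\star$, $\mathbf z^{(0)}=\mathbf 0$ and $\mathbf z^{(j+1)}=\Psi_\lambda(\mathbf z^{(j)})$. This sequence is nondecreasing and equals $\mathbf 1$ from some index $j_0\le C\log N$ onward.*

*(c) If $\mathbf z\ne\mathbf 1$ is a fixed point of $\Psi_\lambda$, then $\lambda g_v(\mathbf z)<d_{\max}$ for every node $v$.*

The last two lemmas handle the linear phase and the reuse of data.

**Lemma A.5.** *Let $t\ge L-1$ and $0<q\le1$. Suppose that at each step $\tau\in(t-L,t]$, the edge $e$ crossed at that step satisfies $\sigma_{s_e}^2(\mathbf F_{\bar e}^\top\mathbf U_{\bar e})\ge q$. Then*
$$\|\mathcal E_{t+1}\|_F\le\sqrt{K/q}\,\max_{t-L<\tau\le t}\|\boldsymbol\Xi_\tau\|_F .$$

**Lemma A.6.** *Let $0<\delta<1$ and $b\ge Cp/\delta^2$. With probability at least $1-2e^{-p}$ over one batch, every step that uses this batch satisfies $\|\boldsymbol\Xi_t\|_F\le\delta\|\mathcal E_t\|_F$.*

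## B Proofs

### B.1 Proof of Lemma A.1

Let $\mathcal U=\mathcal E_t/\|\mathcal E_t\|_F$, and split $\mathcal M_i=\zeta_i\mathcal U+\mathcal M_i^\perp$ orthogonally. Put $\chi^2=\sum_i\zeta_i^2$. Take an independent $\gamma\sim\mathcal N(0,1)$ and set
$$\mathcal W=\chi^{-1}\sum_i\zeta_i\mathcal M_i^\perp+\gamma\,\mathcal U .$$
Given the $\zeta_i$, this tensor is standard Gaussian. Substituting in (5) gives the claimed form with
$$\sigma=\frac{\chi\|\mathcal E_t\|_F}b,\qquad \mathbf Z=\mathbf J^\top\mathcal W,\qquad \boldsymbol\Delta=\Big(\frac{\chi^2-b}\chi-\gamma\Big)\mathbf J^\top\mathcal U .$$

Let $u=\sqrt{r_0}/32\le\sqrt b/2$. By Lemma C.1, with the stated probability we have $|\chi-\sqrt b|\le u$, $|\gamma|\le u$ and $\|\mathbf Z\|_F\le2\sqrt p$. The first of these gives the bounds on $\sigma$, and also $|\chi^2-b|/\chi\le3u$. Hence $\|\boldsymbol\Delta\|_F\le4u$. The bound on $\boldsymbol\Xi_t$ follows because $r_0\le p$. ∎

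### B.2 Proof of Lemma A.2

Put $\mathbf Y=\mathbf G+\mathbf Z+\boldsymbol\Delta$. Choose $\mathbf V\in\mathsf{St}(r,r-s)$ with $\mathbf G\mathbf V=\mathbf 0$. By Lemma C.1, with the stated probability,
$$\sigma_s(\mathbf Q^\top\mathbf Z\mathbf V)\ge\sqrt r/2,\qquad \|\mathbf Q^\top\mathbf Z\|\le2\sqrt r,\qquad \|\mathbf Z\|\le3\sqrt d .$$
Therefore
$$\mu:=\sigma_s(\mathbf Q^\top\mathbf Y)\ge\max\Big\{\tfrac38\sqrt r,\ \sigma_s(\mathbf G)-\tfrac{17}8\sqrt r\Big\}\ge\tfrac18\max\{\sqrt r,\sigma_s(\mathbf G)\},$$
and $\|(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf Y\|\le4\sqrt d$.

For a unit vector $\mathbf a\in\mathbb R^s$, choose $\mathbf w$ with $\mathbf Q^\top\mathbf Y\mathbf w=\mathbf a$ and $\|\mathbf w\|\le1/\mu$. Since $\mathbf Y\mathbf w$ lies in the range of $\mathbf X$,
$$\|\mathbf X^\top\mathbf Q\mathbf a\|^2\ge\frac{\langle\mathbf Q\mathbf a,\mathbf Y\mathbf w\rangle^2}{\|\mathbf Y\mathbf w\|^2}\ge\frac1{1+16d/\mu^2}\ge c_1\psi .$$
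This proves (a).

Part (b) is trivial if $\psi\ge1/16$. Otherwise $r<d/16$, and Lemma C.1 also gives $\sigma_r((\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf Y)\ge\sqrt d/4$ for all admissible $\boldsymbol\Delta$. Then $\mathbf X$ and $\mathbf Y$ have the same range, and
$$\|\mathbf X^\top\mathbf Q\|=\max_{\mathbf w\ne\mathbf 0}\frac{|\mathbf Q^\top\mathbf Y\mathbf w|}{\|\mathbf Y\mathbf w\|}\le\frac{4(\|\mathbf G\|+3\sqrt r)}{\sqrt d}\le16\sqrt\psi .\qquad∎$$

### B.3 Proof of Lemma A.3

Let $e$ be any edge, with tail $u$, and let $f$ feed $e$. A column of $\mathbf A_e$ is a slice of $\mathcal A$. Unfolding that slice along $f$ gives columns of $\mathbf A_f$. Thus
$$\operatorname{range}(\mathbf U_e)\subseteq\mathbb R^{m_u}\otimes\bigotimes_{f\text{ feeds }e}\operatorname{range}(\mathbf U_f). \tag{8}$$
With (1) and the definition of the overlap, this gives
$$\sigma_{s_e}^2(\mathbf B_e^\top\mathbf U_e)\ge\prod_{f\text{ feeds }e}\sigma_{s_f}^2(\mathbf F_f^\top\mathbf U_f),\qquad \sigma_{s_f}^2(\mathbf F_f^\top\mathbf U_f)\ge x_f\,\sigma_{s_f}^2(\mathbf B_f^\top\mathbf U_f).$$
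For $e$ leaving the center $v$, induction from the leaves yields
$$\sigma_{s_e}^2(\mathbf B_e^\top\mathbf U_e)\,\sigma_{s_e}^2(\mathbf F_{\bar e}^\top\mathbf U_{\bar e})\ge g_v(\mathbf x).$$
Both factors are at most one, so the two inequalities follow from this and (7). If $r_A=1$, then $\mathcal A$ is a product over the nodes and every step is an equality. ∎

### B.4 Proof of Lemma A.4

The map $\Psi_\lambda$ is continuous and order preserving. In (a), its iterates from $\mathbf z$ decrease to a fixed point other than $\mathbf 1$.

For (b), the sequence is nondecreasing by induction, and $z^{(1)}_e=r_e/d_e\ge1/N$. Put $\theta=2^{1/(K-1)}$. If $\mathbf z^{(j+1)}\le\theta\mathbf z^{(j)}$, then (4) gives
$$\Psi_{\lambda/2}(\mathbf z^{(j+1)})\le\Psi_{\lambda/2}(\theta\mathbf z^{(j)})=\mathbf z^{(j+1)} .$$
Since $\lambda/2>\lambda_\star$, part (a) forces $\mathbf z^{(j+1)}=\mathbf 1$. In every other iteration, one of the $L$ coordinates grows by a factor exceeding $\theta$. For $j\ge1$, this can happen at most $L(K-1)\log_2N$ times.

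For (c), suppose that $\lambda g_v(\mathbf z)\ge d_{\max}$ at some node. Then $z_e=1$ for every edge $e=(v,w)$, and
$$g_w(\mathbf z)=g_v(\mathbf z)\,z_e/z_{\bar e}\ge g_v(\mathbf z).$$
The inequality therefore spreads to every node, which gives $\mathbf z=\mathbf 1$. ∎

### B.5 Proof of Lemma A.5

Let $v$ be the center at step $t$. For $e\in\mathsf{In}(v)$, put
$$\varepsilon_e=\|(\mathbf I-\mathbf X_e\mathbf X_e^\top)\mathbf B_e^\top\mathbf A_e\|_F .$$
Any $L$ consecutive steps cross every directed edge, so $\mathbf X_e$ was created at a step $\tau\in(t-L,t)$. Its range contains that of the unfolded magnitude $\mathbf H+\boldsymbol\Xi_\tau$ at that step. By (7),
$$\sqrt q\,\varepsilon_e\le\|(\mathbf I-\mathbf X_e\mathbf X_e^\top)\mathbf H\|_F\le\|\boldsymbol\Xi_\tau\|_F .$$

Commuting orthogonal projections satisfy $\mathbf I-\prod_j\mathbf P_j\preceq\sum_j(\mathbf I-\mathbf P_j)$. Hence
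$$\|(\mathbf I-\mathbf F_e\mathbf F_e^\top)\mathbf A_e\|_F^2\le\varepsilon_e^2+\sum_{f\text{ feeds }e}\|(\mathbf I-\mathbf F_f\mathbf F_f^\top)\mathbf A_f\|_F^2 .$$
Applying the projection inequality once more at the center gives $\|(\mathbf I-\mathbf J\mathbf J^\top)\mathcal A\|_F^2\le\sum_{e\in\mathsf{In}(v)}\varepsilon_e^2$. Now use (6). ∎

### B.6 Proof of Lemma A.6

We use the covering argument of Rauhut et al. (2017). Let $\mathsf S$ be the set of unit tensors whose unfolding along each edge $e$ has rank at most $2r_e$.

Relation (8) holds for every tensor. Each member of $\mathsf S$ therefore has a representation (1) in which $\mathbf F_e$ is an orthonormal basis for the range of its unfolding. Pad the cores with zeros to widths $2r_e$. They then lie in a product of $K$ unit balls, with the spectral norm for directions and the Frobenius norm for the magnitude. The total dimension is at most $2^Kp$, and the model is 1-Lipschitz in each factor. So $\mathsf S$ is covered by $(3K/\epsilon)^{2^Kp}$ balls of radius $\epsilon$.

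Put $D(\mathcal T)=b^{-1}\sum_i\langle\mathcal M_i,\mathcal T\rangle^2-\|\mathcal T\|_F^2$. By Lemma C.2, with the stated probability $|D|\le\delta$ on $\mathsf S$. For any unit $\boldsymbol\vartheta$, the tensors $\mathcal T_\pm=\mathcal E_t/\|\mathcal E_t\|_F\pm\mathbf J\boldsymbol\vartheta$ have ranks at most $r_A+r_e$. Thus
$$\frac{\langle\boldsymbol\Xi_t,\boldsymbol\vartheta\rangle}{\|\mathcal E_t\|_F}=\frac{D(\mathcal T_+)-D(\mathcal T_-)}4\le\frac\delta4\big(\|\mathcal T_+\|_F^2+\|\mathcal T_-\|_F^2\big)=\delta .\qquad∎$$

### B.7 Proof of Theorem 3.2

Put $q=c_1^{K-1}$ and $\delta=\frac12\sqrt{q/K}$. By assumption, $b$ is large enough that $4\sqrt{p/b}\le\delta$ and Lemma A.6 applies to the last batch.

At each step $t\le t_1$, apply Lemma A.1. Then, conditionally on the past and on $\sigma$, apply Lemma A.2 with $\mathbf G=\mathbf H/\sigma$ and with $\mathbf Q$ a basis of $\operatorname{range}(\mathbf B_e^\top\mathbf U_e)$. The initial directions are the case $\mathbf G=\boldsymbol\Delta=\mathbf 0$ of that lemma. By a union bound, all these events hold with probability at least $1-Ct_1e^{-cr_0}$. We work on their intersection.

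**Phase I (search phase).** By (6), $\|\mathcal E_{t+1}\|_F^2\le\|\mathcal A\|_F^2+\|\mathcal E_t\|_F^2/4$. Hence $\|\mathcal E_t\|_F\le2\|\mathcal A\|_F$ for $t\le t_1$. This gives i), and also $\sigma^2\le9\|\mathcal A\|_F^2/b$.

By Lemmas A.2(a) and A.3, a direction created when the current overlaps are $\mathbf x$ has overlap
$$x_e^{\rm new}\ge c_1\,\Psi_{b/(9\kappa^2)}(\mathbf x)_e . \tag{9}$$
Set $\lambda=qb/(9\kappa^2)$, which exceeds $2\lambda_\star$. Take $\mathbf z^{(j)}$ and $j_0$ from Lemma A.4(b).

We claim that throughout sweep $j\ge1$, every direction in use has $x_e\ge c_1z_e^{(j)}$. The initial directions satisfy this for $j=1$. While it holds, (9) and (4) give
$$x_e^{\rm new}\ge c_1\Psi_\lambda(\mathbf z^{(j)})_e=c_1z_e^{(j+1)}\ge c_1z_e^{(j)} .$$
So it persists through the sweep. All directions in use at the end of the sweep were created during it, which proves the claim for $j+1$.

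Set $t_0=j_0L$. From step $t_0-L$ through step $t_1$, all overlaps are at least $c_1$. By Lemmas A.1 and A.3, these steps satisfy
$$\sigma_{s_e}^2(\mathbf F_{\bar e}^\top\mathbf U_{\bar e})\ge q,\qquad \|\boldsymbol\Xi_t\|_F\le\delta\|\mathcal E_t\|_F . \tag{10}$$

**Phase II (linear phase).** Let $t\ge t_0$, and suppose that (10) holds at steps $t_0-L,\dots,t-1$. Lemma A.5 gives
$$\|\mathcal E_t\|_F\le\tfrac12\max_{t-L\le\tau<t}\|\mathcal E_\tau\|_F .$$
By induction, ii) holds at time $t$.

It remains to prove (10) at a step $t>t_1$. The assumption on $t_1$ ensures $t_1\ge t_0+L\lceil\log_2(2\kappa)\rceil$. So ii) gives $\|\mathcal E_t\|_F\le\sigma_{\min}/2$. The unfolding of $\hat{\mathcal A}_t$ along $\bar e$ has its range inside that of $\mathbf F_{\bar e}$. Therefore
$$\sigma_{\min}\,\|(\mathbf I-\mathbf F_{\bar e}\mathbf F_{\bar e}^\top)\mathbf U_{\bar e}\|\le\|\mathcal E_t\|_F\le\sigma_{\min}/2 .$$
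It follows that $\sigma_{s_e}^2(\mathbf F_{\bar e}^\top\mathbf U_{\bar e})\ge3/4\ge q$. Lemma A.6 supplies the second half of (10), and the induction is complete. ∎

### B.8 Proof of Theorem 3.3

**Reduction to scalar queries.** We may number the samples in order of first use and reveal $y_1,\dots,y_Q$ at the start. Each evaluation is determined by $p+1$ queries of the form $\langle\mathcal M_i,\mathcal H\rangle$. By Gram–Schmidt, we may assume that the queries to any one sample are orthonormal. There are at most $2Qp$ queries in total.

Fix $\mathcal A$, and let $\mathbb P_{\mathcal A}$ be the law of the transcript. Let $\mathbb P_0$ be its law when all labels and answers are independent $\mathcal N(0,1)$ variables. The labels have the same law in both cases.

For a query $\mathcal H$ to sample $i$, put $\alpha=\langle\mathcal H,\mathcal A\rangle$. Let $\boldsymbol\Pi$ project onto the earlier queries to that sample, and put
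$$a=\|\boldsymbol\Pi\mathcal A\|_F^2,\qquad \rho=y_i-\langle\mathcal M_i,\boldsymbol\Pi\mathcal A\rangle .$$
These quantities are determined by $\mathcal A$ and the transcript before the answer. Under $\mathbb P_{\mathcal A}$, Gaussian conditioning shows that the answer is normal with mean $\mu=\alpha\rho/(1-a)$ and variance $\nu=1-\alpha^2/(1-a)$. If $a+\alpha^2\le1/4$, then
$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(\mu,\nu)\big)\le\frac{1-\nu+\mu^2}{2\nu}\le2\alpha^2(1+\rho^2). \tag{11}$$

**Change of measure.** Put $u=4\sqrt{\log N}$ and $\epsilon=10^{-4}/(1+u^2)$. Call a query a *violation* if $|\rho|>u$, or if the sum of $\alpha^2$ over all queries up to and including it exceeds $\epsilon$.

Let $\tilde{\mathbb P}_{\mathcal A}$ answer as $\mathbb P_{\mathcal A}$ does before the first violation, and as $\mathbb P_0$ does from then on. The chain rule and (11) give $\mathrm{KL}(\mathbb P_0\|\tilde{\mathbb P}_{\mathcal A})\le2\cdot10^{-4}$. By Pinsker's inequality, these two laws are within $0.01$ in total variation.

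Let $G_{\mathcal A}$ be the event that there is no violation and $\langle\hat{\mathcal A},\mathcal A\rangle^2\le0.01\|\hat{\mathcal A}\|_F^2$. On this event $\mathbb P_{\mathcal A}$ and $\tilde{\mathbb P}_{\mathcal A}$ agree, so
$$\mathbb P_{\mathcal A}(G_{\mathcal A})\ge\mathbb P_0(G_{\mathcal A})-0.01 . \tag{12}$$

**Averaging over the target.** Under $\mathbb P_0$, the transcript is independent of $\mathcal A$. Moreover, $\mathbb E\langle\mathcal H,\mathcal A\rangle^2=\|\mathcal H\|_F^2/N$ for every fixed $\mathcal H$. We bound the three ways in which $G_{\mathcal A}$ can fail.

- By Markov's inequality, the sum of $\alpha^2$ exceeds $\epsilon$ with probability at most $2Qp/(N\epsilon)$.
- By the same inequality, the condition on $\hat{\mathcal A}$ fails with probability at most $100/N$.
- For each sample, $\langle\mathcal M_i,\boldsymbol\Pi\mathcal A\rangle$ is a martingale with conditionally Gaussian increments and total conditional variance at most one. The exponential maximal inequality and a union bound show that $|\rho|$ ever exceeds $u$ with probability at most $4Qe^{-u^2/8}=4Q/N^2$.

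If $c$ is small, the assumption $1\le Qp\le cN/\log N$ makes each of these at most $0.01$. Average (12) over $\mathcal A$. On $G_{\mathcal A}$ we have $\|\hat{\mathcal A}-\mathcal A\|_F^2\ge0.99$, which proves the theorem. ∎

### B.9 Proof of Theorem 3.4

**The network.** Let $h=\lfloor k/2\rfloor$. Write $P=m^a\rho$, with an integer $1\le a\le h$ and $1\le\rho<m$. Put $r=\max\{r_0,\lceil\rho\rceil\}\le m$.

Merge modes $h-a+1,\dots,h$ into a node $v$, and modes $h+1,\dots,h+a$ into a node $w$. Give every other mode its own node, and join the nodes in a chain in their natural order. The edge $e=(v,w)$ has width $r_0$. Any other edge at $v$ or $w$ has width $r$, and the remaining edges have width $r_0$.

All widths are at most $m$, so $r_f\le d_f$ for every $f$. Each core has at most $m^ar\,r_0\le2r_0^2P$ entries. If $a<h$, then $d_e=d_{\bar e}=m^ar$. If $a=h$, then $P=m^a=d_e$, and $d_{\bar e}$ equals $m^a$ for even $k$ and $m^ar$ for odd $k$. In every case,
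$$\min\{d_e,d_{\bar e}\}\ge P,\qquad \max\{d_e,d_{\bar e}\}=d_{\max}.$$

**The threshold.** Let $\lambda>N/P$, and let $\mathbf z$ be a fixed point of $\Psi_\lambda$. We have $z_f\ge r_f/d_f$ for all $f$, and the product $\prod_{f\in\mathsf{In}(v)}r_f/d_f$ telescopes to $p_v/N$. Using this lower bound for every factor except $z_{\bar e}$, and arguing in the same way at $w$, we obtain
$$g_v(\mathbf z)\ge z_{\bar e}\,\frac{d_ed_{\bar e}}N,\qquad g_w(\mathbf z)\ge z_e\,\frac{d_ed_{\bar e}}N .$$
Consequently $z=\min\{z_e,z_{\bar e}\}>0$ satisfies $z\ge\min\{1,\lambda Pz/N\}$, which forces $z=1$. Then $\lambda g_v(\mathbf z)\ge d_{\max}$, and Lemma A.4(c) gives $\mathbf z=\mathbf 1$. Hence $\lambda_\star\le N/P$.

The sample bound follows from Theorem 3.2, since $P\le m^k/P$. ∎

### B.10 Proof of Theorem 4.1

Choose $\lambda\ge\lambda_\star/2$ such that $\Psi_\lambda$ has a fixed point $\mathbf z\ne\mathbf 1$. By Lemma A.4(c), $g_v(\mathbf z)\le2p/\lambda_\star$ for all $v$. Work on the events of Lemmas A.1 and A.2, applied as in Section B.7.

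We show by induction that every direction in use has $x_e\le C_1z_e$. This holds initially because $z_e\ge r_e/d_e$. If it holds at step $t$, with center $v$, then Lemma A.3 gives
$$\|\mathbf J^\top\mathcal A\|_F^2\le C_1^{K-1}g_v(\mathbf z)\le2C_1^{K-1}p/\lambda_\star\le1/2 .$$
Since $\|\mathcal E_t\|_F^2\ge1-\|\mathbf J^\top\mathcal A\|_F^2$, the asserted bound holds at time $t$. Lemma A.1 then gives $\sigma^2\ge1/(8b)$. As $b\le c\lambda_\star$,
$$\|\mathbf H\|^2/\sigma^2\le8b\,C_1^{K-1}g_v(\mathbf z)\le\lambda g_v(\mathbf z).$$
By Lemma A.2(b), the new direction has overlap at most $C_1\Psi_\lambda(\mathbf z)_e=C_1z_e$. ∎

### B.11 Proof of Proposition 4.2

**Part i).** For $\lambda\le m$, the vector $(r/m,r/m)$ is a fixed point. For $\lambda>m$, the smaller coordinate $z>0$ of any fixed point satisfies $z\ge\min\{1,\lambda z/m\}$, so $z=1$.

**Part ii).** Put $\lambda_0=\min\{m^{k-1},\ m^{k-1/2}r^{-(k-1)/2}\}$. The least fixed point is the limit of the iterates from $\mathbf 0$, so it is symmetric among the leaves. Let $x$ be its value on edges into the core, and $z$ its value on edges out of the core. The fixed-point equations are
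$$x=\min\Big\{1,\frac{\max\{r,\lambda x^{k-1}z\}}m\Big\},\qquad z=\min\Big\{1,\frac{\max\{r,\lambda x^k\}}{r^{k-1}}\Big\}.$$

If $\lambda<r^{k-1}$, then $z<1$. If $\lambda\le\lambda_0$, then $x=r/m$, with the corresponding $z$, solves the equations, because
$$\lambda x^{k-1}z\le\max\{\lambda r/m^{k-1},\ \lambda^2r^k/m^{2k-1}\}\le r .$$

Now let $\lambda>\max\{\lambda_0,r^{k-1}\}$, and suppose that $x<1$. The first equation gives $\lambda x^{k-2}z\le m$, and we also have $x\ge r/m$.

- If $z<1$, the second equation gives $\lambda x^{k-2}z/m\ge\max\{\lambda/m^{k-1},\ \lambda^2r^{k-1}/m^{2k-1}\}>1$.
- If $z=1$, then $\lambda x^{k-2}z/m\ge\lambda r^{k-2}/m^{k-1}>1$, because $\lambda_0\ge m^{k-1}/r^{k-2}$.

Both cases are contradictions. So $x=1$, and then $z=1$. The least fixed point is $\mathbf 1$, so there is no other.

**Part iii).** Number the nodes $1,2,3$. Then
$$d_{12}=m^a,\qquad d_{21}=m^ar,\qquad d_{23}=m^ar_0,\qquad d_{32}=m,$$
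and each core has at most $m^ar_0r$ entries. Let $\lambda$ exceed the stated bound, and let $\mathbf z$ be a fixed point. Since $z_{32}\ge r/m$,
$$z_{12}\ge\min\{1,\ \lambda r\,z_{21}/m^{a+1}\},\qquad z_{21}\ge\min\{1,\ \lambda z_{12}/m^{a+1}\}.$$
As $\lambda^2r>m^{2a+2}$, these force $z_{12}=1$. It follows that
$$z_{23}\ge\min\{1,\lambda z_{32}/d_{23}\},\qquad z_{32}\ge\min\{1,\lambda z_{23}/d_{32}\}.$$
Since $\lambda>d_{\max}$, both equal one. Then $z_{21}=1$ as well. ∎

## C Other useful lemmas

**Lemma C.1** (Davidson & Szarek, 2001, Theorem II.13). *Let $\mathbf Z\in\mathbb R^{d\times r}$ be standard Gaussian, with $d\ge r$, and let $u\ge0$. Each of the inequalities*
$$\sigma_1(\mathbf Z)\le\sqrt d+\sqrt r+u,\qquad \sigma_r(\mathbf Z)\ge\sqrt d-\sqrt r-u$$
*holds with probability at least $1-e^{-u^2/2}$.*

**Lemma C.2** (Dudley's bound and the matrix deviation inequality; Vershynin, 2018, Sections 8.1 and 9.1). *Let $a\ge3$ and $D\ge1$. Suppose that a subset $\mathsf S$ of the unit sphere is covered by $(a/\epsilon)^D$ balls of radius $\epsilon$, for all $0<\epsilon\le1$. If $\mathbf G$ is a standard Gaussian matrix with $b$ rows, then with probability at least $1-2e^{-D}$,*
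$$\sup_{\mathbf w\in\mathsf S}\big|\,\|\mathbf G\mathbf w\|-\sqrt b\,\big|\le C\sqrt{D\log a}.$$
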